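# An Efficient Approximation Scheme for Embedding a Weighted Directed Hypergraph on a Mixed Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to route weighted directed hyperedges on a cycle with both undirected and directed links so that the largest link load is as small as possible. The best ratios previously known were 2 in general and $1.5+\varepsilon$ on undirected cycles. We give a deterministic $(1+\varepsilon)$-approximation algorithm for arbitrary weights and arbitrarily many sinks. It uses $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N$ arithmetic operations, where $N$ is the number of vertices plus the total size of the hyperedges. Even on undirected cycles, the exponent cannot be lowered to $O(\varepsilon^{-(1-\gamma)})$ for a constant $0<\gamma<1$ unless 3SAT with $M$ clauses is solvable in time $2^{O(M^{1-\gamma})}$. We also prove that the unweighted problem on a bidirected cycle is NP-hard.

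**Keywords** Hypergraph embedding; Mixed cycle; Congestion; Efficient PTAS; Iterated rounding

## 1 Introduction

Multicast routing in a ring network and wire routing around a circuit component lead to the same question. Each of several sets of vertices must be connected along a cycle, and no link should carry too much traffic. When the sets have weights and the cycle is undirected, this is the problem of weighted hypergraph embedding in a cycle (WHEC).

For unit weights, Ganley and Cohoon [7] established NP-hardness and obtained the ratio 3. Gonzalez [9] lowered the ratio to 2, Gu and Wang [10] lowered it to 1.8, and Deng and Li [5] found a polynomial time approximation scheme (PTAS). For arbitrary weights, Lee and Ho obtained the ratio 2 [13] and later $1.5+\varepsilon$ [11]. Weighted hyperedges with two vertices give the ring loading problem [19], which has a PTAS due to Khanna [12].

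In the directed setting, each hyperedge sends a message from a source to a set of sinks. Li and Wang [16] gave a PTAS for unit weights on a bidirected cycle. With one sink per hyperedge, the unit-weight problem is polynomial [22] and the weighted problem has a PTAS [1]. There are also schemes for unit hyperedges on cycles whose *links* have weights [15, 23], a variant that we do not treat.

Li, Li, Li and Zhu [14] unified the two settings as weighted directed hypergraph embedding in a mixed cycle (WDHEMC). Their main theorem is a 2-approximation. They also gave a 3-approximation in $O(nm)$ time for $n$ vertices and $m$ hyperedges, and a PTAS for hyperedges with one sink. They listed three open questions: whether the ratio 2 can be improved, whether WHEC has a PTAS, and whether the unweighted directed problem is polynomial. To our knowledge, all three have remained open.

We answer these questions. For every fixed $\varepsilon>0$, we approximate WDHEMC, and hence WHEC, within $1+\varepsilon$ using a linear number of arithmetic operations. The constant factor is $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. The power of $1/\varepsilon$ in this exponent is best possible unless 3SAT with $M$ clauses can be solved in time $2^{O(M^{1-\gamma})}$ for some $\gamma>0$. The unweighted directed problem is NP-hard, already with at most three sinks per hyperedge.

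Several ingredients are borrowed. Cutting the cycle at a fixed link goes back to [7], and treating heavy and light requests separately goes back to [12]. Our rounding adapts Bohus's argument for the discrepancy of permutations [3], which rests on the method of Beck and Fiala [2]. Left-to-right guessing with slack has been used for the related unsplittable flow cover problem [4]. The main new step is Lemma 4. It shows that some near-optimal embedding is governed by $O(1/\varepsilon)$ positions of the cycle, and that each of them has only $O(1/\varepsilon^2)$ candidates once its predecessor is known.

Section 2 fixes the notation and derives a formula for the loads. Section 3 presents the approximation scheme. Section 4 proves the two hardness results, and Section 5 lists remaining questions.

## 2 Preliminaries

A *mixed cycle* $C=(V,E,A)$ has vertices $1,\dots,n$ in clockwise order. *Position* $i$ lies between vertices $i$ and $i+1$, taken modulo $n$. It holds either an undirected link $e_i\in E$, or a clockwise link $e_i^+\in A$ and a counterclockwise link $e_i^-\in A$. For a link $e$, let $i(e)$ be its position and let $\operatorname{dir}(e)\subseteq\{+,-\}$ be the set of directions it carries. We write $[x,y)=\{x,\dots,y-1\}$.

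A hyperedge $h_j=(u_j,S_j)$, $1\le j\le m$, has a source $u_j$, a nonempty set of sinks $S_j\subseteq V-\{u_j\}$ and a rational weight $w_j>0$. Its source and sinks are its *terminals*. They divide the positions into arcs, which we call its *gaps*. An embedding of $h_j$ omits one gap and reaches the sinks along the two remaining paths from $u_j$, one clockwise and one counterclockwise. Either path may be empty.

The *load* $c(e)$ is the total weight of the hyperedges that use $e$. The *congestion* is $\max_e c(e)$, and its minimum over all embeddings is $OPT$. WHEC is the case $A=\emptyset$. Put $N=n+\sum_j(|S_j|+1)=O(nm)$.

Let $a_j$ and $b_j$ be the smallest and largest terminals of $h_j$. We call $h_j$ *active* at the positions in $[a_j,b_j)$. Its *default* embedding omits the gap containing position $n$, so it runs clockwise on $[u_j,b_j)$ and counterclockwise on $[a_j,u_j)$. Let $d(e)$ be the load of $e$ when every hyperedge has its default embedding.

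The other gaps are *inner*. They have the form $[l,r)$ for consecutive terminals $l<r$. An inner gap has *type* $+$ if $r\le u_j$, and *type* $-$ if $l\ge u_j$. A hyperedge that omits an inner gap is *switched*. We denote that gap by $[l_j,r_j)$ and give the hyperedge the type of the gap.

For a given embedding, let $s^\sigma$ be the weight of the switched hyperedges of type $\sigma$. For each letter $x\in\{a,l,r,b\}$, let $\Phi_x(i)$ be the weight of the switched hyperedges with $x_j\le i$. Set
$$f^+=\Phi_l-\Phi_b,\qquad f^-=\Phi_a-\Phi_r .$$

**Lemma 1.** Every embedding satisfies
$$c(e)=d(e)+\sum_{\sigma\in \operatorname{dir}(e)}\bigl(s^\sigma-f^\sigma(i(e))\bigr).\tag{1}$$

**Proof.** Consider one switched hyperedge and drop its index. If it has type $+$, it runs clockwise outside $[l,u)$ and counterclockwise on $[r,u)$. Compared with the default, its clockwise use changes by $1-\mathbf 1_{[l,b)}$ and its counterclockwise use by $-\mathbf 1_{[a,r)}$.

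If it has type $-$, it runs clockwise on $[u,l)$ and counterclockwise outside $[u,r)$. The changes are then $-\mathbf 1_{[l,b)}$ and $1-\mathbf 1_{[a,r)}$. Multiply by the weights and add. □

Formula (1) also applies to any subfamily of the hyperedges, with $d$ computed for that subfamily. Until the end of Section 3, we scale the weights so that **the largest total weight active at one position is 1**.

**Lemma 2.** We have $1/4\le OPT\le1$, and the switched weight in an optimal embedding is at most 2.

**Proof.** The default embedding has congestion at most 1. A position holds at most two links, so in an optimal embedding it carries weight at most $2\,OPT$. All switched hyperedges use position $n$, which gives the second claim. A hyperedge active at $i$ uses position $i$ or position $n$. Hence $1\le4\,OPT$. □

Throughout, $K\ge4$ is a power of two.

**Lemma 3.** Suppose that marks of total weight at most $\Lambda$ are placed on an interval of positions. One scan divides the interval into at most $K\Lambda+1$ subintervals, called *cells*, such that in each cell the marks after the first position weigh at most $1/K$.

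**Proof.** Scan from the left, and start a new cell at $i$ whenever adding $i$ to the current cell would violate the condition. If $q<q'$ are consecutive first positions, then the marks in $(q,q']$ weigh more than $1/K$. These sets of marks are disjoint. □

## 3 An Approximation Scheme for the WDHEMC Problem

We first restrict the gaps that may be omitted. We then embed the light hyperedges by linear programming and the heavy ones by dynamic programming.

For $p\in\{0,\dots,n\}$, define a set $\Gamma(p)$ of *successors* as follows. Each $h_j$ active at $p$ places three marks of weight $w_j$: one at $u_j$, one at $b_j$, and one at the right end $r$ of its gap $[l,r)$ containing $p$. No hyperedge is active at 0. Discard the marks at positions up to $p$, and apply Lemma 3 to $\{p+1,\dots,n\}$. This gives at most $3K+1$ cells.

Put two links at positions after $p$ into the same *group* if they have the same cell, the same set $\operatorname{dir}(e)$ and the same value $\lfloor Kd(e)\rfloor$. Let $\Gamma(p)$ consist of the smallest position of each group. Since $0\le d(e)\le1$,
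$$|\Gamma(p)|\le3(3K+1)(K+1).$$

A *chain* is a set $P=\{p_1,\dots,p_t\}$ with $0\le t\le4K$ and $p_{k+1}\in\Gamma(p_k)$ for $0\le k<t$, where $p_0=0$. There are $K^{O(K)}$ chains, and they can be listed with $K^{O(K)}N$ operations.

An inner gap $[l,r)$ of $h_j$ is *$P$-anchored* if both of the following hold:

- $h_j$ is active at some position of $P$;
- the gap meets $P$, or $r\in\{u_j,b_j\}$.

An embedding is $P$-anchored if every switched hyperedge omits a $P$-anchored gap.

**Lemma 4.** For some chain $P$, there is a $P$-anchored embedding with switched weight at most 2 and congestion at most $OPT+4/K$.

**Proof.** Fix an optimal embedding, and let $J$ index its switched hyperedges. The symbols $l_j,r_j,s^\sigma,f^\sigma,\Phi_x$ refer to this embedding. For $j\in J$, put $z_j=u_j$ if $h_j$ has type $+$, and $z_j=b_j$ otherwise. Thus $z_j$ is the right end of the last gap of that type, and $r_j\le z_j\le b_j$.

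*Projected loads.* Let $t_j(p)=r_j$ if $l_j\le p$, and $t_j(p)=z_j$ otherwise. For $i\ge p$ and $i(e)\ge p$, define
$$F_p^+(i)=\sum_{j\in J:\ l_j\le p,\ i<b_j}w_j,\qquad F_p^-(i)=\sum_{j\in J:\ a_j\le p,\ i<t_j(p)}w_j,$$
$$\pi_p(e)=d(e)+\sum_{\sigma\in \operatorname{dir}(e)}\bigl(s^\sigma-F_p^\sigma(i(e))\bigr).$$

A hyperedge counted in $f^+(i)$ but not in $F_p^+(i)$ has $p<l_j\le i$. Since $t_j(p)\ge r_j$, one counted in $f^-(i)$ but not in $F_p^-(i)$ has $p<a_j\le i$. With $\Psi=\Phi_a+\Phi_l$, formula (1) therefore gives
$$\pi_p(e)\le OPT+\Psi(i(e))-\Psi(p).\tag{2}$$

*The chain.* Given $p_k$, let $p_{k+1}$ be the smallest position in $\Gamma(p_k)$ that holds a link $e$ with $\pi_{p_k}(e)>OPT+1/K$. If there is none, stop with $t=k$ and write $p_{t+1}=\infty$. By (2), every step increases $\Psi$ by more than $1/K$. By Lemma 2, $0\le\Psi\le4$. So $t\le4K$, and $P$ is a chain.

We claim that, for $0\le k\le t$,
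$$\pi_{p_k}(e)\le OPT+4/K\qquad\text{whenever }p_k\le i(e)<p_{k+1}.\tag{3}$$
Write $p=p_k$. If $i(e)=p$, use (2). Otherwise let $e_0$ be the first link in the group of $e$. Its position lies in $\Gamma(p)$ and precedes $p_{k+1}$, so $\pi_p(e_0)\le OPT+1/K$. Also $d(e)\le d(e_0)+1/K$.

Suppose that $h_j$ is counted in $F_p^\sigma(i(e_0))$ but not in $F_p^\sigma(i(e))$. Then it is active at $p$, and $b_j$ or $t_j(p)$ lies in $(i(e_0),i(e)]$. This number is one of its three marks. That is immediate for $b_j$ and $z_j$. In the remaining case we have $l_j\le p<r_j$, so $r_j$ ends the gap containing $p$. As $e_0$ and $e$ share a cell, Lemma 3 gives
$$F_p^\sigma(i(e_0))-F_p^\sigma(i(e))\le1/K.$$
A link carries at most two directions, so (3) follows.

*The new embedding.* Give the default embedding to each $h_j$ with $j\notin J$, and to each $h_j$ that is active at no position of $P$. For every other $h_j$, let $q_j$ be the first of $p_1,\dots,p_{t+1}$ that is at least $l_j$. If $q_j<z_j$, omit the gap containing $q_j$. Otherwise omit the gap ending at $z_j$. The new gap $[l'_j,r'_j)$ is $P$-anchored, has the same type as the old one, and satisfies
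$$l'_j\le q_j,\qquad r'_j\ge r_j,\qquad r'_j\ge\min\{z_j,q_j+1\}.$$
In particular, neither $s^+$ nor $s^-$ increases.

Let $p_k\le i<p_{k+1}$. Every hyperedge counted in $F_{p_k}^+(i)$ or $F_{p_k}^-(i)$ is active at $p_k$, so it remains switched. There are three cases.

*Case 1.* It is counted in $F_{p_k}^+(i)$. Then $l'_j\le q_j\le p_k\le i<b_j$.

*Case 2.* It is counted in $F_{p_k}^-(i)$ and $l_j\le p_k$. Then $a_j\le i<r_j\le r'_j$.

*Case 3.* It is counted in $F_{p_k}^-(i)$ and $l_j>p_k$. Then $i<z_j$ and $i<p_{k+1}\le q_j$, so $a_j\le i<r'_j$.

Thus the new value of $f^\sigma(i)$ is at least $F_{p_k}^\sigma(i)$ for both signs. By (1), each link $e$ at position $i$ has new load at most $\pi_{p_k}(e)$. Now apply (3). □

Put $\delta=1/(K\log_2K)$. A hyperedge is *light* if $w_j\le\delta$, and *heavy* otherwise.

We state the rounding step for general *items*. Each item has a positive weight of at most $\delta$ and its own finite set of options, one of which is its default. A *fractional choice* distributes the weight of each item over its options as masses $y_o\ge0$. It is *integral* if each item has exactly one option of positive mass.

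**Lemma 5.** Suppose that six linear orders on the non-default options are given, together with a fractional choice that puts total mass at most 2 on these options. Then we can find an integral choice that changes the mass of every prefix of every order by $O(1/K)$. The number of operations is polynomial in the number of options.

**Proof.** Call an option *split* if its mass is positive and smaller than the weight of its item.

We repeatedly use the following step. Given $R$ sets of options, called blocks, consider the fractional choices that preserve the mass of every block and keep all zero masses at zero. Move to a vertex of this polytope by Gaussian elimination. With $I$ items, a vertex has at most $I+R$ positive coordinates. If it has $v$ split options, belonging to $h$ items, then $I-h+v\le I+R$ and $h\le v/2$. Hence $v\le2R$. Options that were not split keep their masses.

In the first round, scan each order and close a block as soon as its mass reaches $\delta$, with the remainder forming a last block. Each block has mass at most $2\delta$, and $R\le6(2/\delta+1)$. A prefix cuts through at most one block of its order, so the step changes its mass by at most $2\delta$. Afterwards $v\le24/\delta+12$.

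While $v\ge48$, divide the split non-default options in each order into consecutive blocks of 48 options, the last block possibly being shorter. Then $R\le v/8+6$, so the step leaves at most $v/4+12\le v/2$ split options. It changes the mass of each prefix by at most $48\delta$.

After $O(\log(1/\delta))$ rounds, fewer than 48 options are split. Assign each remaining item to any option of positive mass. This changes each prefix by at most $48\delta$. The total change is $O(\delta\log(1/\delta))=O(1/K)$. □

**Lemma 6.** Given a chain $P$, we can list $K^{O(K)}$ embeddings of the light hyperedges with $K^{O(K)}N$ operations so that the following holds. For every $P$-anchored embedding $Y$ of the light hyperedges with switched weight at most 2, some listed embedding has load within $O(1/K)$ of that of $Y$ on every link.

**Proof.** *Counters.* The hyperedges active somewhere in $P$ have total weight at most $4K$. Each has at most $4K+2$ anchored gaps. For every anchored gap $[l,r)$ of a light hyperedge $h_j$, place marks of weight $w_j$ at $a_j,l,r,b_j$. Their total weight is at most $96K^2$. Apply Lemma 3 to $\{1,\dots,n\}$, and let $Q$ be the set of first positions of the cells. Then $|Q|\le96K^3+1$. If $i$ lies in the cell starting at $q$, every anchored embedding of the light hyperedges satisfies
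$$0\le\Phi_x(i)-\Phi_x(q)\le1/K\qquad(x\in\{a,l,r,b\}).\tag{4}$$

Call $s^+$, $s^-$ and the numbers $\Phi_x(q)$, $q\in Q$, the *counters*. The *signature* of an anchored gap is the set of counters to which its hyperedge contributes when that gap is omitted. There are at most $2(|Q|+1)^4$ signatures.

*Bundles.* Light hyperedges without anchored gaps keep their default embeddings. Classify the others by the set of signatures of their anchored gaps. Each such set has at most $4K+2$ members, so there are $K^{O(K)}$ classes.

Within a class, each hyperedge of weight at least $\delta/2$ forms its own bundle. Collect the others into bundles, closing a bundle when its weight reaches $\delta/2$. All bundles weigh at most $\delta$, and at most one per class weighs less than $\delta/2$. Hence there are at most $8K/\delta+K^{O(K)}=K^{O(K)}$ bundles.

Regard each bundle as an item whose options are the default and the signatures of its class. A fractional choice gives each counter the total mass of the signatures that contain it. An integral choice yields an anchored embedding with the same counters. Conversely, $Y$ yields a fractional choice with the same counters as $Y$: give each option the total weight of the members of the bundle that use it.

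*Profiles.* A *profile* assigns to each counter a value in $\{0,1/K,\dots,2\}$ so that, for each $x$, the values for $\Phi_x(q)$ are nondecreasing in $q$. The number of profiles is at most
$$(2K+1)^2(|Q|+1)^{8K}=K^{O(K)}.$$

For each profile, look for a fractional choice with $s^++s^-\le2$ in which every counter lies between its profile value and that value plus $1/K$. This linear program has $K^{O(K)}$ rows and columns, and its matrix has entries in $\{0,\pm1\}$. By Tardos's theorem [20], such a program can be solved with a number of arithmetic operations polynomial in its dimensions.

If the program is feasible, round its solution by Lemma 5 and list the resulting embedding. Six orders suffice to make every counter a prefix. Indeed, for each $x$ the sets of options contributing to $\Phi_x(q)$ are nested as $q$ grows, and $s^+$ and $s^-$ need one order each. Forming the bundles and writing out all the embeddings takes $K^{O(K)}N$ operations.

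Finally, consider the profile obtained by rounding the counters of $Y$ down to multiples of $1/K$. Its program is feasible, and the counters of the resulting embedding are within $O(1/K)$ of those of $Y$. By (4), the same holds for every $\Phi_x(i)$. Formula (1) involves at most six of these quantities, which proves the lemma. □

It remains to embed the heavy hyperedges. Round their weights up to multiples of $\delta/K$. Each weight grows by a factor of at most $1+1/K$. We use bars for quantities computed from the heavy hyperedges with their rounded weights.

**Lemma 7.** Given a number $\lambda(e)$ for every link, we can minimize $\max_e(\lambda(e)+\bar c(e))$ over the embeddings of the heavy hyperedges with $\bar s^+,\bar s^-\le4$, using $K^{O(K)}N$ operations.

**Proof.** Try all $O(K^2/\delta^2)$ values of $(\bar s^+,\bar s^-)$. At a position where a heavy hyperedge is active, describe it by one of seven *states*. The state is either "default" or a pair consisting of a type and a phase. The phase is *before*, *inside* or *after*, according to where the position lies relative to the omitted gap.

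A sequence of states on $[a_j,b_j)$ describes an embedding of $h_j$ exactly when it is constantly "default", or has a constant type $\sigma$ and obeys these rules:

- The first phase is not *after*, and the last is not *before*.
- The phase *inside* occurs only in gaps of type $\sigma$.
- If $i+1$ is not a terminal, the phases at $i$ and $i+1$ agree.
- If $i+1$ is a terminal, then in passing from $i$ to $i+1$, *inside* becomes *after*, *after* stays, and *before* either stays or becomes *inside*.

Build a graph with layers $0,\dots,n$. A node in layer $i$ records the states of the heavy hyperedges active at $i$. For each type, it also records the rounded weight of the switched hyperedges of that type with $a_j\le i$, which is a multiple of $\delta/K$ in $[0,4]$. Arcs between consecutive layers enforce the rules and update these two sums. Paths from the sums $(0,0)$ in layer 0 to the sums $(\bar s^+,\bar s^-)$ in layer $n$ correspond exactly to the embeddings with these totals.

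A node in layer $i$ determines $\bar f^+(i)$, the weight in the phases *inside* and *after*. It also determines $\bar f^-(i)$, the weight in the phases *before* and *inside*. By (1), it therefore determines the largest value of $\lambda(e)+\bar c(e)$ at position $i$. Take this value as its cost. One pass through the layers finds a path whose largest cost is minimum.

At most $1/\delta=K\log_2K$ heavy hyperedges are active at any position. So a layer has $7^{K\log_2K}\cdot O(K^2/\delta^2)=K^{O(K)}$ nodes, and the bound follows. □

The complete algorithm is as follows.

***Anchored Embedding*** *Algorithm*

*Step 1.* Scale the weights, compute the default loads, and list all chains.

*Step 2.* For each chain, list the embeddings of the light hyperedges given by Lemma 6.

*Step 3.* For each listed embedding, let $\lambda$ be its load vector and embed the heavy hyperedges by Lemma 7.

*Step 4.* Return the complete embedding of smallest congestion.

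**Theorem 1.** For every $0<\varepsilon\le1/2$, the Anchored Embedding algorithm with a suitable $K=\Theta(1/\varepsilon)$ finds a solution to the WDHEMC problem of congestion at most $(1+\varepsilon)OPT$. It is deterministic and uses $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}N$ arithmetic operations. Its bit complexity is $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a fixed polynomial in the input length.

**Proof.** Take the chain and the embedding given by Lemma 4. Let $c_L$ and $c_H$ be the loads of its light and heavy parts, so that $c_L+c_H\le OPT+4/K\le2$ on every link. By Lemma 6, Step 2 produces a load vector $\lambda\le c_L+O(1/K)$.

The heavy part has rounded switched weight at most $2(1+1/K)\le4$, and its rounded loads are at most $(1+1/K)c_H\le c_H+2/K$. It is therefore a candidate in Lemma 7, with value at most $OPT+O(1/K)$. Restoring the original weights cannot increase any load. So the output has congestion at most $OPT+c_0/K$ for an absolute constant $c_0$.

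Let $K$ be the least power of two with $K\ge\max\{4,4c_0/\varepsilon\}$. Since $OPT\ge1/4$, the congestion is at most $(1+\varepsilon)OPT$.

There are $K^{O(K)}$ calls to Lemmas 6 and 7, each taking $K^{O(K)}N$ operations. The loads of an embedding can be computed with $O(N)$ operations by prefix sums. Tardos's algorithm and Gaussian elimination have polynomial bit complexity. All matrices in Lemma 5 have entries 0 and 1, so each round multiplies the common denominator of the masses only by a determinant of such a matrix. This gives the bound on the bit complexity. □

**Corollary 1.** The WHEC problem, with arbitrary hyperedge weights, has a PTAS with the running time of Theorem 1. □

## 4 Hardness Results for Two Special Versions

We first consider the version $A=\emptyset$. Here the load of a link is the total weight minus the weight of the hyperedges that omit it. We reduce from satisfiability through a covering problem. The consistency gadget is a simple case of Feige's construction [6]. Grouping clauses into sets of logarithmic size follows an idea of Lokshtanov, Marx and Saurabh [17].

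**Lemma 8.** Let $\varphi$ be a 3CNF formula with $kt$ clauses, in which every variable occurs in at most $D$ clauses. Put $Z=3Dt$ and $q=8^t$. In time polynomial in $kZq$, we can construct a set $X$ of $kZ$ elements and subsets $X_{g,p}$ of size at most $Z$, for $1\le g\le k$ and $1\le p\le q$, with the following properties.

(i) If $\varphi$ is satisfiable, then some sets $X_{1,p_1},\dots,X_{k,p_k}$ partition $X$ into parts of size $Z$.

(ii) If some $k$ of the sets leave at most $\Delta$ elements uncovered, then some assignment violates at most $(D+1)\Delta$ clauses.

**Proof.** A *junction* consists of two clauses and a variable $v$ that they share. Create two elements, labelled 0 and 1, for each junction. A clause that belongs to $y\le3(D-1)$ junctions also receives $3D-y\ge3$ private elements. This gives $3Dkt=kZ$ elements.

To each satisfying assignment $\alpha$ of a clause, associate a set of $3D$ elements. It contains the private elements of the clause and one element from each of its junctions. That element is $\alpha(v)$ if the clause is the earlier of the two, and $1-\alpha(v)$ otherwise. Thus two such sets cover both elements of their junction exactly when the assignments agree on $v$.

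List the satisfying assignments of each clause with repetitions so that there are eight. Divide the clauses into $k$ groups of $t$. The sets $X_{g,p}$ are the unions obtained by choosing one listed assignment for each clause in group $g$. A satisfying assignment of $\varphi$ gives one set per group, and these sets cover $X$. Counting elements proves (i).

For (ii), suppose that $z$ groups contribute none of the $k$ sets. Their private elements are uncovered, so $3tz\le\Delta$. Remove $z$ sets so that every other group retains exactly one, and add an arbitrary set from each missing group. At most $\Delta+zZ\le(D+1)\Delta$ elements are now uncovered, and every clause has one local assignment.

Give each variable the value it has in the first clause that contains it. A violated clause is then the later clause of a junction with an uncovered element. Different violated clauses give different junctions. □

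**Theorem 2.** Let $\tau$ be nondecreasing. Suppose that, given any positive integer $K$, an algorithm approximates the version $A=\emptyset$ within $1+1/K$ in time $\tau(K)$ times a fixed polynomial in the input length. Then the following hold.

(a) 3SAT with $M$ clauses can be decided in time $\tau(O(M))\cdot M^{O(1)}$.

(b) Fix $D$ and $\eta>0$, and consider 3CNF formulas with $M$ clauses in which every variable occurs in at most $D$ clauses. In time $\tau(O(M/\log M))\cdot2^{O(\sqrt M\log M)}$, one can distinguish satisfiable formulas from those in which every assignment violates at least $\eta M$ clauses.

**Proof.** Given $1\le t\le M$, add clauses on fresh variables until there are $kt\le2M$ clauses with $k\ge2$. Apply Lemma 8. Form an undirected cycle of $k$ regions. Each region consists of $q$ segments, and each segment has $2k+|X|+1$ links. Segment $(g,p)$ is the $p$th segment of region $g$.

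We specify a hyperedge by a family of link-disjoint *designated arcs*, each contained in a region. Its terminals are all vertices that are not interior to these arcs, and its source is any terminal. Its gaps are then the designated arcs and the remaining single links.

For each vector $(n_1,\dots,n_q)$ of nonnegative integers with sum $k$, create an instance with the following hyperedges.

- For each $p$, take $n_p$ hyperedges of weight $Z$. In every region, their designated arc is the union of the first $p-1$ segments.
- For each $p$, take $n_p$ hyperedges of weight $Z$. In every region, their designated arc is the union of the last $q-p$ segments.
- For each $x\in X$, take one hyperedge of weight 1. Its designated arcs are the segments $(g,p)$ with $x\in X_{g,p}$.

Empty arcs are ignored. There are at most $(k+1)^q$ instances, each of total weight $3kZ$.

Suppose that the formula is satisfiable. Take $p_1,\dots,p_k$ from Lemma 8(i), and let $n_p=|\{g:p_g=p\}|$. In region $g$, let one hyperedge of weight $Z$ omit the segments before $p_g$, and let another omit those after $p_g$. Let the $Z$ hyperedges of $X_{g,p_g}$ omit segment $(g,p_g)$. Every load is then $(3k-1)Z$.

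Conversely, suppose that one of the instances has an embedding of congestion at most $(3k-1)Z+\beta$. Each segment has more links than there are hyperedges, so one of its links lies in no omitted single-link gap. Hence the hyperedges that omit the whole segment weigh at least $Z-\beta$.

The hyperedges of weight $Z$ omit at most $\sum_pn_p(q-1)=k(q-1)$ whole segments. Choose $k$ of the other segments. Each is omitted by at least $Z-\beta$ hyperedges of weight 1, and no such hyperedge omits two segments. The corresponding $k$ sets therefore leave at most $k\beta$ elements uncovered. By Lemma 8(ii), some assignment violates at most $(D+1)k\beta$ clauses.

For (a), the standard replacement of each variable by a cycle of copies gives $D=3$ with a linear increase in size [21]. Take $t=1$ and $K=3kZ+1=O(M)$, and run the assumed algorithm on all the instances. Loads are integers. So some run returns congestion at most $(3k-1)Z$ if and only if the formula is satisfiable.

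For (b), assume $M\ge64$ and take $t=\lfloor(\log_2M)/6\rfloor$, so that $q\le\sqrt M$. Take $K=ck$ for a fixed integer $c>18D(D+1)/\eta$. Accept if some run returns congestion at most $(3k-1)Z+3Z/c$. Every satisfiable formula is accepted. For an accepted formula, some assignment violates at most
$$3(D+1)kZ/c\le18D(D+1)M/c<\eta M$$
clauses. □

**Corollary 2.** Let $0<\gamma<1$. Unless 3SAT with $M$ clauses is solvable in time $2^{O(M^{1-\gamma})}$, WHEC has no approximation scheme whose running time is $2^{O(\varepsilon^{-(1-\gamma)})}$ times a fixed polynomial. □

Corollary 2 does not need the exponential time hypothesis; see [18] for weaker assumptions of this kind. Under part (b), the exponent of Theorem 1 corresponds to the $2^{O(M)}$ cost of exhaustive search. We do not claim that its logarithmic factor is necessary.

We now turn to the version $E=\emptyset$.

**Theorem 3.** The WDHEMC problem is NP-hard even if $E=\emptyset$, all weights are 1, and every hyperedge has at most three sinks.

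**Proof.** We reduce from Numerical 3-Dimensional Matching. Its input consists of three lists, each of $k$ integers in $\{1,\dots,T-1\}$, with total sum $kT$. The question is whether the entries can be divided into $k$ triples of sum $T$, each with one entry from each list. This problem is NP-complete even when $T$ is written in unary [8].

Let $B$ be the number of index triples whose entries sum to $T$. We may assume $B\ge k$. Take a bidirected cycle on the vertices $0,\dots,3T$. For each of the $B$ triples, with entries $(\alpha,\beta,\gamma)$, create a unit hyperedge with source 0 and sinks $\alpha$, $2T-\beta$ and $3T-\gamma$. Number its four gaps clockwise from the source. Call the hyperedge *selected* if it omits the second gap.

We first give the links capacities $\kappa$. Let $\nu_s(p)$ be the number of entries of list $s$ that exceed $p$. Let $\mu(p)$ be the number of hyperedges with $\gamma\le p$. Set
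$$\kappa(e_T^-)=0,\qquad\kappa(e_T^+)=B-k,\qquad\kappa(e_{3T}^-)=k,\tag{5}$$
and, for $1\le p\le T-2$,
$$\begin{aligned}\kappa(e_p^+)&=B-k+\nu_1(p),\\ \kappa(e_{2T-p-1}^-)&=\nu_2(p),\\ \kappa(e_{3T-p-1}^+)&=\mu(p)-k+\nu_3(p).\end{aligned}\tag{6}$$
All other links have capacity $B$.

The first capacity in (5) forbids omitting the first gap. The second then forces at least $k$ hyperedges to be selected. The third allows at most $k$ hyperedges to omit their second or third gap. So (5) is respected exactly when $k$ hyperedges are selected and all others omit their fourth gap.

In that case, let $\nu'_s(p)$ count the selected triples whose $s$th entry exceeds $p$. The three links in (6) have loads $B-k+\nu'_1(p)$, $\nu'_2(p)$ and $\mu(p)-k+\nu'_3(p)$. Thus (6) is respected exactly when $\nu'_s(p)\le\nu_s(p)$ for all $s$ and $p$. Also $\nu'_s(0)=\nu_s(0)=k$, and
$$\sum_{s=1}^3\sum_{p=0}^{T-2}\nu'_s(p)=kT=\sum_{s=1}^3\sum_{p=0}^{T-2}\nu_s(p).$$
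So these inequalities all hold only if they are all equalities, that is, only if the selected triples use exactly the three given multisets. Hence the capacities can be respected if and only if the matching instance is solvable. In particular, we may assume that all capacities lie in $\{0,\dots,B\}$.

To remove the capacities, subdivide every position into $4B+1$ positions. For each copy of a link $e$, add $B-\kappa(e)$ unit hyperedges from the tail of that copy to its head. If the capacities can be respected, then routing each added hyperedge on its own link gives congestion at most $B$.

Conversely, take an embedding of congestion at most $B$. An added hyperedge that avoids its own link passes through all positions but one. It therefore uses one of the four links at two fixed positions, so there are at most $4B$ such hyperedges. Consequently, every original link $e$ has a copy that carries all of its own added hyperedges. The original hyperedges put the same load on all copies of $e$, so this load is at most $\kappa(e)$. □

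## 5 Conclusion

Weighted directed hypergraphs can be embedded on a mixed cycle with congestion at most $(1+\varepsilon)OPT$, using a linear number of arithmetic operations for each fixed $\varepsilon$. Under the assumption of Corollary 2, the power of $1/\varepsilon$ in the exponent cannot be reduced. Exact optimization is NP-hard even for unit weights on a bidirected cycle.

Two questions remain. The first is whether the factor $\log(1/\varepsilon)$ can be removed from the exponent. The second is the complexity of the unweighted bidirected problem with two sinks per hyperedge, which lies between the polynomial case of [22] and Theorem 3.
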